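\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf Variance reduction at fixed bias for scale-invariant
inequality indices under Gamma mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vila and Quintino computed the exact bias and variance of the natural
estimator of a normalized scale-invariant inequality index (NSII) of order
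$m$, based on $n$ observations from a mixture of $\ell$ Gamma laws with a
common rate. We ask how much of this variance can be removed by an estimator
that has the same bias throughout the model. For every NSII we prove a
finite-sample bound: at a mixture with $k$ distinct components the reduction
is $O(n^{-(\ell-k+1)})$, and it is zero if $\ell\geqslant k+m$ or
$n\leqslant\ell+1$. For indices generated by linear combinations of order
statistics, $m$ can be replaced by a degree $d\leqslant m$, and for
$2\leqslant\ell\leqslant d$ we prove two converses. First, the largest
reduction at a single Gamma law has exact order $n^{-\ell}$. Second, for
$n\geqslant\max\{m,2\ell\}$, there is an estimator with the same bias and a
strictly smaller variance at every point of the model, although
Rao--Blackwellization gives nothing. In particular, for $\ell\geqslant2$, the
natural Gini estimator can be uniformly improved without changing its bias if
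and only if $\ell=2$ and $n\geqslant4$. The size of the uniform improvement
is not quantified.
\end{abstract}

\section{Introduction}

Many measures of inequality are ratios whose numerator is the expectation of a
symmetric homogeneous function of $m$ incomes and whose denominator is
proportional to the mean income. \citet{VSQa} call them normalized
scale-invariant inequality indices (NSIIs). The Gini coefficient, the $m$th
Gini index and several entropy-type measures are of this form. Each has a
natural estimator, in which the numerator is replaced by a $U$-statistic and
the mean by the sample mean.

Much is known about this estimator for Gamma-type populations. Under a single
Gamma law it is unbiased, as shown by \citet{Baydil} for the Gini coefficient
and by \citet{VSQa} for all NSIIs. Under a finite Gamma mixture with a common
rate it is generally biased. The bias was computed by \citet{VS} for the Gini
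coefficient and by \citet{VSQb} for the $m$th Gini index, and the latter paper
compares the estimator with plug-in alternatives by simulation. Most recently,
\citet{VQ} found the exact bias, variance and mean squared error (MSE) for the
whole class.

These formulas describe one estimator. They leave open whether its variance is
necessary in order to achieve its bias. Classical theory settles this question
at two extremes. In a nonparametric model the unordered sample is complete, so
a symmetric statistic is the best estimator of its own expectation
\citep{Halmos,Fraser}; see \citet{Mattner} for parametric models with the same
property. Under a single Gamma law one can condition on the arithmetic and
geometric means. A mixture with a fixed number $\ell\geqslant2$ of components
lies between these cases. The unordered sample is minimal sufficient, so
conditioning is useless, but it need not be complete.

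The aim of this paper is to show that the answer is governed by the number of
components. We compare the natural estimator with all estimators that have the
same expectation under every common-rate mixture of $\ell$ Gamma laws.
Theorems~\ref{thm:exact} and~\ref{thm:bound} hold for every NSII. They show
that, at a mixture with $k$ distinct components, the variance can be lowered by
at most an explicit quantity of order $n^{-(\ell-k+1)}$, and not at all if
$\ell\geqslant k+m$ or $n\leqslant\ell+1$. In these last cases the variance
formula of \citet{VQ} is itself the exact lower bound.

The main result, Theorem~\ref{thm:dom}, is a converse for indices generated by
linear combinations of order statistics. Such an index has a degree
$d\leqslant m$, which equals $2$ for the Gini coefficient. If $\ell>d$, no
uniform improvement exists. If $2\leqslant\ell\leqslant d$ and
$n\geqslant\max\{m,2\ell\}$, we construct one estimator with exactly the same
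bias and a strictly smaller variance for all weights, shapes and rates. No
bound is placed on the parameters. The natural Gini estimator is therefore
inadmissible in the two-component model used in the main simulations of
\citet{VQ}. For the same indices and values of $\ell$,
Theorem~\ref{thm:order} shows that the order $n^{-\ell}$ in our bound is
attained at every single Gamma law.

Several tools are classical. Testing optimality by covariances with unbiased
estimators of zero goes back to \citet{LS}, and locally best estimators were
studied by \citet{Barankin} and \citet{Stein}. The idea of producing unbiased
estimators of zero with a differential operator is due to \citet{Wijsman}.
The closest general theory is that of \citet{KP}, on best unbiased estimation
in exponential families whose parameters satisfy polynomial relations. What is
needed here in addition is a covariance of one sign, with a uniform bound, on
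an unbounded union of exponential families. We obtain it from the corner that
the estimator has where $\ell$ observations are tied.

Section~\ref{sec:model} introduces the model and describes its unbiased
estimators of zero. Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:upper} constructs the improved estimators.
Section~\ref{sec:end} lists what remains open.

\section{Estimators with equal bias under Gamma mixture models}
\label{sec:model}

This section fixes the notation and reduces the comparison of estimators to a
question about independent Gamma variables.

\subsection{The model and the indices}

Let $X_1,\ldots,X_n$ be independent with common density
\[
f(x;\bt)=\sum_{j=1}^{\ell}\pi_j\,
\frac{\lambda^{\alpha_j}}{\Gamma(\alpha_j)}\,x^{\alpha_j-1}e^{-\lambda x},
\qquad x>0,
\]
where $\pi_j,\alpha_j,\lambda>0$ and $\sum_j\pi_j=1$. Let $\Theta_\ell$ be the
set of these parameter vectors $\bt$. The shapes need not be distinct, so the
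model contains all smaller mixtures. We write $k(\bt)$ for the number of
distinct shapes, $[n]=\{1,\ldots,n\}$, and $x_B=(x_i)_{i\in B}$.

A \emph{generator} of order $m\geqslant2$ is a symmetric measurable function
$g:(0,\infty)^m\to[0,\infty)$, homogeneous of degree one, such that
$C_g=\sup_x g(x)/\sum_i x_i$ is positive and finite. The associated NSII and,
for $n\geqslant m$, its natural estimator are
\[
I(g)=\frac{\E[g(X_1,\ldots,X_m)]}{mC_g\E[X_1]},\qquad
\hI=\frac{U_n(g)}{mC_g\overline X},\qquad\text{where }
U_n(g)=\binom nm^{-1}\sum_{|A|=m}g(X_A).
\]
Put $S=\sum_iX_i$ and $V=(X_1,\ldots,X_n)/S$. Then $\hI$ is a symmetric
function of $V$ with values in $[0,1]$.

A generator is of \emph{order-statistic type} if $g(x)=\sum_ic_ix_{i:m}$, where
$x_{1:m}\leqslant\cdots\leqslant x_{m:m}$. Since
$\sum_{|B|=j}\max x_B=\sum_i\binom{i-1}{j-1}x_{i:m}$, binomial inversion gives
\begin{equation}\label{eq:gmax}
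g(x)=\sum_{j=1}^m\gamma_j\sum_{B\subset[m],\,|B|=j}\max x_B,
\qquad
\gamma_j=\sum_{i=1}^j(-1)^{j-i}\binom{j-1}{i-1}c_i.
\end{equation}
Its \emph{degree} is $d=\max\{j:\gamma_j\neq0\}$; see Table~\ref{tab:deg}.
Summing over the subsets $A$, we get
\begin{equation}\label{eq:Imax}
\hI=\sum_{j=1}^d\widetilde\gamma_j\sum_{B\subset[n],\,|B|=j}\max V_B,
\qquad
\widetilde\gamma_j=\frac{n\binom{n-j}{m-j}}{mC_g\binom nm}\,\gamma_j .
\end{equation}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Index}&$g$&$d$\\ \hline
Gini coefficient&$|x_1-x_2|$&$2$\\ \hline
Maximum, minimum&$x_{2:2}$,\quad $x_{1:2}$&$2$\\ \hline
$m$th Gini&$x_{m:m}-x_{1:m}$&$2\lfloor m/2\rfloor$\\ \hline
Extended $m$th Gini&$x_{j:m}-x_{i:m}$,\ $i<j$&
$m-1$ if $m=i+j-1$ is odd; otherwise $m$\\ \hline
\end{tabular}
\caption{Degrees of some generators of order-statistic type.}
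\label{tab:deg}
\end{table}

An \emph{$\ell$-competitor} is a statistic $T$ such that
$\E_{\bt}[T^2]<\infty$ and $\E_{\bt}[T]=\E_{\bt}[\hI]$ for all
$\bt\in\Theta_\ell$. It need not be symmetric or scale-invariant. Its bias is
the one in Corollary~2.4 of \citet{VQ}, so comparing variances is the same as
comparing MSEs. The largest possible reduction at $\bt$ is
\[
\mathcal G_{n,\ell}(\bt)=\Var_{\bt}[\hI]-\inf_T\Var_{\bt}[T],
\]
where $T$ ranges over the $\ell$-competitors. We call $\hI$ \emph{improvable on
$\Theta_\ell$} if some $\ell$-competitor satisfies
$\Var_{\bt}[T]\leqslant\Var_{\bt}[\hI]$ for all $\bt\in\Theta_\ell$, with
strict inequality for at least one $\bt$.

\begin{remark}
For $\ell\geqslant2$, conditioning on a sufficient statistic leaves $\hI$
unchanged. Indeed, the likelihood ratio of
$(1-\pi)\operatorname{Gamma}(1,1)+\pi\operatorname{Gamma}(2,1)$ to
$\operatorname{Gamma}(1,1)$ is $\prod_i(1-\pi+\pi X_i)$. This polynomial in
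$\pi$ determines the unordered sample, which is therefore minimal sufficient.
\end{remark}

\subsection{Unbiased estimators of zero}

For $\ba\in(0,\infty)^n$, let $\E_{\ba,\lambda}$ denote expectation when the
$X_i$ are independent and $X_i\sim\operatorname{Gamma}(a_i,\lambda)$. Put
$|\ba|=\sum_ia_i$. By the Gamma--Dirichlet decomposition,
$S\sim\operatorname{Gamma}(|\ba|,\lambda)$ and
$V\sim\operatorname{Dir}(\ba)$ are then independent. We omit $\lambda$ for
functions of $V$. Conditioning on the component labels gives
\begin{equation}\label{eq:mix}
\E_{\bt}=\sum_{j_1,\ldots,j_n=1}^{\ell}\pi_{j_1}\cdots\pi_{j_n}\,
\E_{(\alpha_{j_1},\ldots,\alpha_{j_n}),\lambda}.
\end{equation}
Let $\mathcal W_\ell$ be the set of $\ba\in(0,\infty)^n$ with at most $\ell$
distinct entries. A statistic $\delta$ is \emph{$\ell$-null} if
$\E_{\ba,\lambda}[\delta^2]<\infty$ and $\E_{\ba,\lambda}[\delta]=0$ for all
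$\ba\in\mathcal W_\ell$ and $\lambda>0$. We write $\overline\delta$ for the
average of $\delta$ over all permutations of its arguments.

\begin{lemma}\label{lem:null}
\begin{enumerate}
\item[(a)] If $\delta$ is $\ell$-null, then $\hI+\delta$ is an
$\ell$-competitor. Conversely, if $\hI+\delta$ is an $\ell$-competitor, then
$\overline\delta$ is $\ell$-null.
\item[(b)] Let $\delta$ be $\ell$-null, let $\Pi$ be a partition of $[n]$ into
at most $\ell$ blocks, and let $\ba$ be constant on each block. Then
\[
\E_{\ba,\lambda}\Big[\delta\,\Big|\,S,\ \Big(\prod_{i\in B}X_i\Big)_{B\in\Pi}
\Big]=0 .
\]
\item[(c)] Let $\delta$ be $\ell$-null, $\ba\in\mathcal W_k$ and
$|B|\leqslant\ell-k$. Under $\E_{\ba,\lambda}$, the statistic $\delta$ is
orthogonal to every square-integrable function of $(X_B,S)$, and in particular
of $V_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion of (a) follows from \eqref{eq:mix}. For the converse we use
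the polynomial argument of \citet{Halmos}. Square integrability follows from
\eqref{eq:mix}. Fix the shapes and the rate. By symmetry,
$\E_{\ba,\lambda}[\overline\delta]$ depends only on the numbers $n_j$ of
observations with label $j$; call it $e(n_1,\ldots,n_\ell)$. The homogeneous
polynomial
\[
\sum_{n_1+\cdots+n_\ell=n}\binom{n}{n_1,\ldots,n_\ell}
e(n_1,\ldots,n_\ell)\,\pi_1^{n_1}\cdots\pi_\ell^{n_\ell}
\]
vanishes for all positive weights, so its coefficients are zero.

For (b), change the rate and the common shape in each block. This multiplies
the joint density by a constant and by the exponential of a linear form in $S$
and the variables $\sum_{i\in B}\log X_i$. The image of the signed measure
$\delta\dd\mathbb P_{\ba,\lambda}$ under these statistics thus has a Laplace
transform that vanishes near the origin. Hence the image is zero, which is (b).

For (c), apply (b) to the partition formed by the singletons of $B$ and the
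level sets of $\ba$ outside $B$.
\end{proof}

Since $\hI$ is symmetric and the sample is exchangeable under $\E_{\bt}$, every
$\ell$-competitor $T=\hI+\delta$ satisfies
\begin{equation}\label{eq:var}
\Var_{\bt}[T]=\Var_{\bt}[\hI]+2\E_{\bt}[\hI\,\overline\delta]
+\E_{\bt}[\delta^2],
\qquad
\E_{\bt}[\delta^2]\geqslant\E_{\bt}[\overline\delta^{\,2}].
\end{equation}

\section{Lower bounds for the variance and MSE of NSII estimators}
\label{sec:lower}

We first give conditions under which the variance in Theorem~3.3 of
\citet{VQ} is the least possible. We then bound the reduction in all other
cases.

\begin{theorem}\label{thm:exact}
Let $g$ be a generator of order $m\leqslant n$, let $\bt\in\Theta_\ell$, and
put $k=k(\bt)$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $n\leqslant\ell+1$;
\item[(ii)] $\ell\geqslant k+m$;
\item[(iii)] $g$ is of order-statistic type with degree $d$, and
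$\ell\geqslant k+d$.
\end{enumerate}
Then every $\ell$-competitor $T$ satisfies
\begin{equation}\label{eq:pyth}
\Var_{\bt}[T]=\Var_{\bt}[\hI]+\E_{\bt}[(T-\hI)^2].
\end{equation}
Consequently, $\hI$ is not improvable on $\Theta_\ell$ if $n\leqslant\ell+1$,
if $\ell>m$, or if $g$ is of order-statistic type and $\ell>d$.
\end{theorem}

\begin{proof}
Let $\delta=T-\hI$. By \eqref{eq:var}, we must show that
$\E_{\bt}[\hI\,\overline\delta]=0$.

In case (i), use Lemma~\ref{lem:null}(b) with $\ba=(1,\ldots,1)$ and the blocks
$\{1\},\ldots,\{n-2\},\{n-1,n\}$. The conditioning variables determine
$X_1,\ldots,X_{n-2}$, $X_{n-1}+X_n$ and $X_{n-1}X_n$. They therefore determine
the unordered sample, and hence $\overline\delta$. So $\overline\delta=0$
almost everywhere.

In cases (ii) and (iii), $\hI$ is a sum of bounded functions of vectors $V_B$
with $|B|\leqslant\ell-k$, by its definition or by \eqref{eq:Imax}. Apply
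Lemma~\ref{lem:null}(c) to each term of \eqref{eq:mix}.

For the last assertion, take $k=1$. By \eqref{eq:pyth}, a competitor that is no
worse than $\hI$ at one Gamma law equals $\hI$ almost everywhere.
\end{proof}

\begin{theorem}\label{thm:bound}
Let $g$ be a generator of order $m\leqslant n$. Let $\bt\in\Theta_\ell$ have
smallest shape $\alpha_{\min}$ and largest shape $\alpha_{\max}$, and suppose
that $r=\ell-k(\bt)+1\leqslant m$. Then every $\ell$-competitor $T$ satisfies
\[
\Var_{\bt}[T]\geqslant\Var_{\bt}[\hI]-K,
\qquad
K=\frac{\binom mr}{\binom nr}\cdot
\frac{\alpha_{\max}(m\alpha_{\max}+1)}{4m\alpha_{\min}^2}.
\]
\end{theorem}

\begin{proof}
Put $g^\circ(x)=g(x)/C_g-\frac12\sum_ix_i$ and $U=U_n(g^\circ)$. Then
$|g^\circ(x)|\leqslant\frac12\sum_ix_i$ and $\hI-\frac12=nU/(mS)$. Fix a vector
$\ba$ occurring in \eqref{eq:mix}, and write $\E$ for $\E_{\ba,\lambda}$.
Since $U/S$ is a function of $V$, and $S$ is independent of $V$,
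\begin{equation}\label{eq:cond}
\hI-\frac12=\frac{n}{m\E[S]}\,\E[U\mid V],
\qquad
\frac n{m\E[S]}\leqslant\frac{\lambda}{m\alpha_{\min}}.
\end{equation}

Take the orthogonal decomposition for functions of independent variables
\citep{Hoeffding,ES}, namely $g^\circ(X_A)=\sum_{B\subset A}g_{A,B}$. Here
$g_{A,B}$ is a function of $X_B$, and terms with different $B$ are orthogonal.
Let
\[
R=\binom nm^{-1}\sum_{|B|\geqslant r}\ \sum_{A\supset B,\,|A|=m}g_{A,B}.
\]
Each inner sum has at most $\binom{n-r}{m-r}$ terms. Orthogonality and the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:R}
\E[R^2]\leqslant\frac{\binom{n-r}{m-r}}{\binom nm^2}
\sum_{|A|=m}\E[g^\circ(X_A)^2]
\leqslant\frac{\binom mr}{\binom nr}\cdot
\frac{m\alpha_{\max}(m\alpha_{\max}+1)}{4\lambda^2}.
\end{equation}

The difference $U-R$ is a sum of functions of $X_B=SV_B$ with
$|B|\leqslant\ell-k(\bt)$. So $\E[U-R\mid V]$ is a sum of functions of these
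$V_B$. By Lemma~\ref{lem:null}(c) it is orthogonal to $\overline\delta$, where
$\delta=T-\hI$. Now \eqref{eq:cond} and \eqref{eq:R} yield
\[
\big|\E[\hI\,\overline\delta]\big|
=\frac n{m\E[S]}\,\big|\E\big[\overline\delta\;\E[R\mid V]\big]\big|
\leqslant\big(K\,\E[\overline\delta^{\,2}]\big)^{1/2}.
\]
By \eqref{eq:mix} and Jensen's inequality, the same bound holds for
$\E_{\bt}$. With $x^2=\E_{\bt}[\overline\delta^{\,2}]$ and $x\geqslant0$,
formula \eqref{eq:var} gives
$\Var_{\bt}[T]-\Var_{\bt}[\hI]\geqslant x^2-2x\sqrt K\geqslant-K$.
\end{proof}

For example, let $m=\ell=2$. At $\operatorname{Gamma}(\alpha,\lambda)$ the
variance can be lowered by at most $(2\alpha+1)/\{4\alpha n(n-1)\}$. The next
result shows that even this margin disappears when the rates may differ.

\begin{proposition}\label{prop:rates}
Let $g$ be a generator of order $m\leqslant n$, and let
$\ell\geqslant1+\lceil m/2\rceil$. Suppose that $T$ has finite variance and the
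same expectation as $\hI$ under all mixtures of $\ell$ Gamma laws with
arbitrary rates. Then \eqref{eq:pyth} holds at every single Gamma law.
\end{proposition}

\begin{proof}
Repeat the proof of Lemma~\ref{lem:null}(a) and (b) with the pairs
$(\alpha_j,\lambda_j)$ in place of the shapes. Each block now has its own rate.
Hence, with $\delta=T-\hI$ and under a single Gamma law, $\overline\delta$ has
conditional mean zero given the sums and products of all blocks of any
partition into at most $\ell$ blocks.

Given $|A|=m$, split $A$ into $\lceil m/2\rceil$ blocks of size at most two,
and add the block $[n]\setminus A$ if it is nonempty. Since $g$ is symmetric,
the block sums and products determine $g(X_A)/S$. Thus
$\E_{\bt}[\hI\,\overline\delta]=0$.
\end{proof}

\section{Improved estimation of order-statistic indices}
\label{sec:upper}

We now construct an $\ell$-null statistic that is negatively correlated with
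$\hI$ under every $\ba\in\mathcal W_\ell$. It is supported near a point at
which $\ell$ shares are tied. In Sections~\ref{sec:op} and~\ref{sec:lens} we
assume that $\ell\geqslant2$ and $n\geqslant2\ell$.

\subsection{An operator that annihilates the Dirichlet kernels}
\label{sec:op}

Let $\Delta=\{v\in(0,1)^n:\sum_iv_i=1\}$ and $v^{\ba}=\prod_iv_i^{a_i}$. Fix
$v^*\in\Delta$ with the following property.
\begin{enumerate}
\item[(G)] The first $\ell$ coordinates of $v^*$ have a common value $z$. The
other coordinates are distinct, and $z$ is not an average of $\ell$ of them,
repetitions being allowed.
\end{enumerate}
In particular, $v_j^*\neq z$ for $j>\ell$. Among the points whose first $\ell$
coordinates agree, (G) excludes only finitely many hyperplanes. We may
therefore prescribe how many of the other coordinates lie below $z$.

On $\Delta$ we use the affine coordinates
\[
t_i=v_i-v_\ell\quad(i<\ell),\qquad y_j=v_j-v_j^*\quad(j>\ell).
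\]
The origin is $v^*$, and $v_\ell=z-(\sum_it_i+\sum_jy_j)/\ell$.

\begin{lemma}\label{lem:op}
There is a differential operator
\[
L=\sum_{|\beta|+|\beta'|\leqslant N}b_{\beta\beta'}(t,y)\,
\partial_t^\beta\partial_y^{\beta'},
\]
with smooth real coefficients on a neighborhood of $v^*$, such that
\begin{enumerate}
\item[(a)] $L(v_iv^{\ba})=0$ and $L(v^{\ba})=0$ for all $i\in[n]$ and
$\ba\in\mathcal W_\ell$;
\item[(b)] the polynomial
$P(\zeta)=\sum_{|\beta|=N}b_{\beta0}(0,0)\zeta^\beta$ is not zero.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: first-order equations.} Define $\xi\in\R^n$ by $\xi_i=i$ for
$i<\ell$, $\xi_\ell=-\ell(\ell-1)/2$, and $\xi_j=0$ for $j>\ell$. Its first
$\ell$ entries are distinct and nonzero, and their sum is zero. Put
$s=\sum_i\xi_iv_i=\sum_{i<\ell}i\,t_i$.

Let $\Pi$ be a partition of $[n]$ into $\ell$ blocks. We claim that the
$\ell+2$ vectors
\begin{equation}\label{eq:vectors}
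\xi,\qquad(1,\ldots,1),\qquad
\big(\mathbf 1_{\{i\in B\}}/v_i\big)_{i\in[n]}\quad(B\in\Pi)
\end{equation}
are linearly independent at $v=v^*$. Otherwise there is
$(e_1,e_2)\neq(0,0)$ such that the numbers $x_i=v_i^*(e_1\xi_i+e_2)$ take at
most $\ell$ values. There are three cases.
\begin{itemize}
\item If $e_1=0$, they take $n-\ell+1>\ell$ values.
\item If $e_2=0$, then $x_1,\ldots,x_\ell$ and $x_n=0$ are $\ell+1$ distinct
values.
\item If $e_1e_2\neq0$, then $x_1,\ldots,x_\ell$ are distinct, and so are
$x_{\ell+1},\ldots,x_n$. Hence $n=2\ell$ and the two lists agree up to order.
Their sums give $\ell z=\sum_{j>\ell}v_j^*$, contrary to (G).
\end{itemize}
This proves the claim.

Let $\mathcal O$ be the ring of real rational functions on $\Delta$ that are
regular at $v^*$. It is Noetherian and closed under differentiation. By the
claim and Cramer's rule, some $Z_\Pi\in\mathcal O^n$ has inner product $1$ with
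$\xi$ and $0$ with the other vectors in \eqref{eq:vectors}. Viewed as a vector
field, $Z_\Pi$ is tangent to $\Delta$ and satisfies $Z_\Pi s=1$. Also
$Z_\Pi v^{\ba}=0$ whenever $\ba$ is constant on the blocks of $\Pi$. For such
$\ba$, the function $f=v_iv^{\ba}$ satisfies $Z_\Pi f=(Z_\Pi v_i/v_i)f$.

Complete $s$ to affine coordinates $(s,w)$ on $\Delta$. Let $\mathcal D_h$ be
the set of differential operators in $w$ alone, of order at most $h$, with
coefficients in $\mathcal O$. Since $Z_\Pi-\partial_s\in\mathcal D_1$, there
are finitely many $A^{(1)},\ldots,A^{(J)}\in\mathcal D_1$, one for each pair
$(\Pi,i)$, with the following property. Every $f=v_iv^{\ba}$ with
$\ba\in\mathcal W_\ell$ solves one of the equations $\partial_sf=A^{(j)}f$.

\emph{Step 2: a common equation.} This step is a standard finiteness argument
for rings of differential operators. If $\partial_sf=A^{(j)}f$, then
$\partial_s^hf=A_h^{(j)}f$, where $A_h^{(j)}\in\mathcal D_h$ is defined by
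\[
A_0^{(j)}=1,\qquad
A_{h+1}^{(j)}=[\partial_s,A_h^{(j)}]+A_h^{(j)}A^{(j)}.
\]
Let $\sigma$ be a central indeterminate, and consider the ring
$\mathcal R=\bigoplus_{h\geqslant0}\sigma^h\mathcal D_h$. Filter it by the
order of differentiation. The associated graded ring is the commutative
polynomial ring over $\mathcal O$ in $\sigma$ and the classes of the
$\sigma\partial_{w_i}$. It is Noetherian by Hilbert's basis theorem. A ring
with an exhaustive filtration indexed by the nonnegative integers is left
Noetherian if its associated graded ring is \citep[Theorem~1.6.9]{MR}. Hence
$\mathcal R$ is left Noetherian.

It follows that, for some $N\geqslant1$, the vector
$(\sigma^NA_N^{(j)})_{j\leqslant J}\in\mathcal R^J$ is a left
$\mathcal R$-linear combination of the vectors
$(\sigma^hA_h^{(j)})_{j\leqslant J}$ with $h<N$. Comparing coefficients of
$\sigma^N$, we find $F_h\in\mathcal D_{N-h}$ such that
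$A_N^{(j)}=\sum_{h<N}F_hA_h^{(j)}$ for every $j$. The operator
\[
L=\partial_s^N-\sum_{h<N}F_h\partial_s^h
\]
therefore annihilates each $v_iv^{\ba}$, and also their sum $v^{\ba}$. It has
order $N$, and its principal symbol equals $1$ at the covector
$\mathrm ds=\sum_{i<\ell}i\dd t_i$. In the coordinates $(t,y)$, this says that
$P(1,\ldots,\ell-1)=1$.
\end{proof}

\subsection{A null statistic with uniformly negative covariance}
\label{sec:lens}

With the convention $t_\ell=0$, a \emph{corner function} is a function
\[
H(t)=\sum_{\emptyset\neq B\subset[\ell]}e_B\max t_B,
\qquad t\in\R^{\ell-1},
\]
with real coefficients and $e_{[\ell]}\neq0$. It is positively homogeneous of
degree one.

\begin{lemma}\label{lem:corner}
If $H$ is a corner function and $P$ is a nonzero polynomial, then
$P(\partial)H\neq0$ in the sense of distributions.
\end{lemma}

\begin{proof}
Let $D=\partial_1\cdots\partial_{\ell-1}(\partial_1+\cdots+\partial_{\ell-1})$.
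If $B$ omits some $i<\ell$, then $\partial_i\max t_B=0$. If $B=[\ell-1]$, then
$\sum_i\partial_i\max t_B=1$. In both cases $D\max t_B=0$. Finally,
\[
\sum_i\partial_i\max t_{[\ell]}=1-\prod_{i<\ell}\mathbf 1_{\{t_i<0\}}.
\]
So $DH$ is $(-1)^\ell e_{[\ell]}$ times the unit mass at the origin. This mass
is not annihilated by $P(\partial)$, and $P(\partial)$ commutes with $D$.
\end{proof}

For $\rho>0$, put $\omega(y)=\max\{\rho^2-|y|^2,0\}$. Our statistic will be
supported on a thin lens, where $|t|=O(\varepsilon\omega(y))$. When $|\ba|$ is
large, $v^{\ba}$ may vary greatly across the middle of this lens. The next
lemma shows that the weight then lies near the rim, where the lens is thin
enough to compensate. Define
\[
\phi_{\ba}(y)=v^{\ba}\big|_{t=0},\qquad
\nu_{\ba}(\mathrm dy)=\omega(y)^{\ell+1}\phi_{\ba}(y)\dd y,\qquad
M_{\ba}=\int\mathrm d\nu_{\ba}.
\]

\begin{lemma}\label{lem:rim}
There are $\rho_0\in(0,1]$ and $c_0>0$ such that, for all
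$\rho\leqslant\rho_0$, $\ba\in\mathcal W_\ell$ and $0\leqslant x<c_0/2$,
\[
\int e^{x|\ba|\omega}\dd\nu_{\ba}\leqslant(1-2x/c_0)^{-(\ell+2)}M_{\ba}.
\]
\end{lemma}

\begin{proof}
For $j>\ell$ we have
\[
\partial_{y_j}\log\phi_{\ba}(0)=\frac{a_j}{v_j^*}-b,
\qquad b=\frac1{\ell z}\sum_{i\leqslant\ell}a_i.
\]
Let $\ba\neq0$ have nonnegative entries taking at most $\ell$ values, and
suppose that all these derivatives vanish. Then $b>0$, since otherwise
$\ba=0$. The numbers $a_j=bv_j^*$, $j>\ell$, take at least $\ell$ values, so
each of $a_1,\ldots,a_\ell$ is one of them. The definition of $b$ then makes
$z$ an average of $\ell$ of the $v_j^*$, contrary to (G).

The set of these $\ba$ with $|\ba|=1$ is compact, and the gradient is linear in
$\ba$. Hence $|\nabla\log\phi_{\ba}(0)|\geqslant2c_0|\ba|$ on
$\mathcal W_\ell$, for some $c_0>0$. Let $e$ be the unit vector in the
direction of this gradient. By uniform continuity, there is $\rho_0\in(0,1]$,
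independent of $\ba$, such that
$\partial_e\log\phi_{\ba}(y)\geqslant c_0|\ba|$ for $|y|\leqslant\rho_0$.

Consider a chord of the ball $|y|\leqslant\rho$ that is parallel to $e$ and has
length $l\leqslant2$. Let $u$ be the distance from its forward endpoint. On
the chord, $\omega=u(l-u)\leqslant2u$, and the density of $\nu_{\ba}$ is
\[
u^{\ell+1}e^{-c_0|\ba|u}\times
\big\{(l-u)^{\ell+1}\phi_{\ba}\,e^{c_0|\ba|u}\mathbf 1_{\{u<l\}}\big\}.
\]
The factor in braces is nonincreasing in $u$. Reweighting by a nonincreasing
function cannot raise the mean of an increasing function. So the mean of
$e^{2x|\ba|u}$ on the chord is at most its mean under
$\operatorname{Gamma}(\ell+2,c_0|\ba|)$, which is $(1-2x/c_0)^{-(\ell+2)}$.
Integrating over the chords proves the lemma.
\end{proof}

\begin{proposition}\label{prop:delta}
Let $v^*$ satisfy (G), let $H$ be a corner function, and let $\kappa$ be
continuous near $v^*$ with $\kappa(v^*)=1$. In any neighborhood of $v^*$ there
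is a compactly supported continuous function $\delta$ with the following
property. For some $c>0$ and all $\ba\in\mathcal W_\ell$,
\begin{gather}
\E_{\ba}[\delta(V)]=0,\qquad \E_{\ba}[V_i\,\delta(V)]=0\quad(i\in[n]),
\label{eq:null}\\
\E_{\ba}[(\kappa H\delta)(V)]\leqslant-c\,\E_{\ba}[\delta(V)^2]<0.
\label{eq:neg}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Take $L$, $N$ and $P$ from Lemma~\ref{lem:op}. By
Lemma~\ref{lem:corner}, there is a real $\eta\in C_c^\infty(\R^{\ell-1})$ with
$\langle P(\partial)H,\eta\rangle=-2$. Put
\[
Q(\tau,y)=(-1)^N\sum_{|\beta|=N}b_{\beta0}(0,y)\,\partial^\beta\eta(\tau),
\]
so that $\int H(\tau)Q(\tau,0)\dd\tau=-2$. Shrink the given neighborhood so
that $L$ and $\kappa$ are defined on it. Fix $\rho\leqslant\rho_0$ so small
that the disc $\{t=0,\ |y|\leqslant\rho\}$ lies in this neighborhood and
\begin{equation}\label{eq:sign}
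\kappa(0,y)\int H(\tau)Q(\tau,y)\dd\tau\leqslant-1
\qquad(|y|\leqslant\rho).
\end{equation}
For small $\varepsilon>0$ and $|y|<\rho$, write
$\tau=t/\{\varepsilon\omega(y)\}$ and define
\[
u(t,y)=\omega(y)^{N+1}\eta(\tau).
\]
Set $u=0$ for $|y|\geqslant\rho$. The support of $u$ lies in the given
neighborhood when $\varepsilon$ is small. Below, all constants and error terms
are uniform in $\ba$, $t$ and $y$, and limits are taken as $\varepsilon\to0$.

By induction on the number of derivatives, for $|y|<\rho$,
\begin{equation}\label{eq:der}
\partial_t^\beta\partial_y^{\beta'}u
=\varepsilon^{-|\beta|}\,\omega^{N+1-|\beta|-|\beta'|}\,
\eta_{\beta\beta'}(\tau,y).
\end{equation}
Here $\eta_{\beta\beta'}$ is smooth and bounded, does not depend on
$\varepsilon$, and vanishes unless $\tau\in\operatorname{supp}\eta$. Moreover
$\eta_{\beta0}=\partial^\beta\eta$. All derivatives of order at most $N$ tend
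to zero as $|y|\uparrow\rho$, so $u$ is of class $C^N$.

Let $L^*$ be the formal adjoint of $L$ with respect to $\mathrm dt\dd y$, and
define
\[
h=\varepsilon^NL^*u,\qquad \delta(v)=v_1\cdots v_n\,h(v).
\]
Up to a positive factor that depends only on $\ba$, the expectation
$\E_{\ba}[(f\delta)(V)]$ equals $\int fh\,v^{\ba}\dd t\dd y$. Integration by
parts and Lemma~\ref{lem:op}(a) give \eqref{eq:null}.

\emph{Step 2: approximation on the lens.} For $|\beta|=N$, the coefficient of
$\partial_t^\beta$ in $L^*$ is $(-1)^Nb_{\beta0}(t,y)$. On the support of $u$,
it differs from its value at $t=0$ by $O(\varepsilon)$. By \eqref{eq:der},
every other term of $L^*$ contributes $O(\varepsilon\omega)$ to $h$. Hence
\begin{equation}\label{eq:h}
h=\omega\,\{Q(\tau,y)+O(\varepsilon)\},
\end{equation}
and $h=0$ unless $\tau\in\operatorname{supp}\eta$.

Let $\chi_{\ba}=v^{\ba}/\phi_{\ba}(y)$. On the support of $u$, the $v_i$ are
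bounded away from zero and $|t|=O(\varepsilon\omega)$. Therefore
$|\chi_{\ba}-1|\leqslant e^{C\varepsilon|\ba|\omega}-1$ there, for a constant
$C$. Lemma~\ref{lem:rim} now gives
\begin{equation}\label{eq:chi}
\int\!\!\int_{\operatorname{supp}\eta}|\chi_{\ba}-1|\dd\tau\dd\nu_{\ba}
=O(\varepsilon)M_{\ba}.
\end{equation}

\emph{Step 3: the two moments.} Substitute $t=\varepsilon\omega\tau$, so that
$\mathrm dt=(\varepsilon\omega)^{\ell-1}\mathrm d\tau$ and
$H(t)=\varepsilon\omega H(\tau)$. By \eqref{eq:h} and the continuity of
$\kappa$,
\[
\int\kappa Hh\,v^{\ba}\dd t\dd y
=\varepsilon^\ell\int\!\!\int_{\operatorname{supp}\eta}
\{\kappa(0,y)H(\tau)Q(\tau,y)+o(1)\}\,\chi_{\ba}\dd\tau\dd\nu_{\ba}.
\]
By \eqref{eq:sign} and \eqref{eq:chi}, this is at most
$\varepsilon^\ell\{-1+o(1)\}M_{\ba}$. In the same way, since
$v_1\cdots v_n\leqslant1$,
\[
\int\delta h\,v^{\ba}\dd t\dd y\leqslant\int h^2v^{\ba}\dd t\dd y
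=\varepsilon^{\ell-1}\int\!\!\int_{\operatorname{supp}\eta}
\{Q+O(\varepsilon)\}^2\chi_{\ba}\dd\tau\dd\nu_{\ba}
\leqslant C'\varepsilon^{\ell-1}M_{\ba}.
\]
Fix $\varepsilon$ so that the first integral is at most
$-\varepsilon^\ell M_{\ba}/2$ for every $\ba\in\mathcal W_\ell$. Then $\delta$
is not identically zero, and \eqref{eq:neg} holds with $c=\varepsilon/(2C')$.
\end{proof}

\subsection{Inadmissibility of the natural estimator}

The constant $c$ in Proposition~\ref{prop:delta} does not depend on the shapes.
This allows one correction to work throughout the model.

\begin{theorem}\label{thm:dom}
Let $g$ be a generator of order-statistic type, with order $m$ and degree $d$.
Suppose that $2\leqslant\ell\leqslant d$ and $n\geqslant\max\{m,2\ell\}$. Then
there is a bounded, continuous, symmetric and scale-invariant estimator $T$
such that
\[
\E_{\bt}[T]=\E_{\bt}[\hI]\quad\text{and}\quad\Var_{\bt}[T]<\Var_{\bt}[\hI]
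\qquad\text{for every }\bt\in\Theta_\ell.
\]
In particular, $\hI$ is inadmissible on $\Theta_\ell$ under squared error loss.
\end{theorem}

\begin{proof}
Let $j_0$ be the least $j\geqslant\ell$ with $\gamma_j\neq0$. Choose $v^*$
satisfying (G), with exactly $j_0-\ell$ coordinates below $z$.

Consider a term $\max v_B$ of \eqref{eq:Imax} near $v^*$. If $B$ is disjoint
from $[\ell]$, or contains an index $j$ with $v_j^*>z$, then this term is one
fixed coordinate of $v$. Otherwise it equals $v_\ell+\max t_{B\cap[\ell]}$.
The total coefficient of $\max t_{[\ell]}$ is
\[
\sum_{j\geqslant\ell}\widetilde\gamma_j\binom{j_0-\ell}{j-\ell}
=\widetilde\gamma_{j_0}\neq0.
\]
Thus, on a neighborhood of $v^*$, the estimator $\hI$ is the sum of a corner
function $H(t)$ and a linear function of $v$.

Apply Proposition~\ref{prop:delta} in this neighborhood with $\kappa=1$, and
put
\[
T=\hI+c\,\overline\delta(V).
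\]
By \eqref{eq:null} and \eqref{eq:mix}, $T$ has the same expectation as $\hI$.
The linear part of $\hI$ is orthogonal to $\delta$ by \eqref{eq:null}. So
\eqref{eq:neg} and \eqref{eq:mix} give
\[
\E_{\bt}[\hI\,\overline\delta]=\E_{\bt}[\hI\,\delta]
\leqslant-c\,\E_{\bt}[\delta^2]<0.
\]
Since $\E_{\bt}[\overline\delta^{\,2}]\leqslant\E_{\bt}[\delta^2]$, we conclude
that $\Var_{\bt}[T]\leqslant\Var_{\bt}[\hI]-c^2\E_{\bt}[\delta^2]$.
\end{proof}

Together with Theorem~\ref{thm:exact}, this locates the threshold in $\ell$.

\begin{corollary}\label{cor:iff}
Let $\ell\geqslant2$.
\begin{enumerate}
\item[(a)] Let $g$ be of order-statistic type with order $m$ and degree $d$,
and let $n\geqslant\max\{m,2\ell\}$. Then $\hI$ is improvable on $\Theta_\ell$
if and only if $\ell\leqslant d$.
\item[(b)] For $n\geqslant2$, the Gini estimator
\[
\widehat G=\frac{\sum_{i<j}|X_i-X_j|}{(n-1)\sum_iX_i}
\]
is improvable on $\Theta_\ell$ if and only if $\ell=2$ and $n\geqslant4$. In
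that case the improved estimator can be chosen with values in $[0,1]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both equivalences follow from Theorems~\ref{thm:exact} and~\ref{thm:dom}. For
the range, choose $\delta$ with support away from the center of $\Delta$. Then
$0<\widehat G<1$ on the compact support of $\overline\delta$. Since
\eqref{eq:neg} remains true when $c$ is decreased, we may take $c$ so small
that $0\leqslant T\leqslant1$.
\end{proof}

\begin{remark}\label{rem:limits}
Theorem~\ref{thm:dom} does not extend to all generators. If
$g(x)=(x_1\cdots x_m)^{1/m}$, then $g(X_A)/S$ is a function of $S$ and of one
block product. By Lemma~\ref{lem:null}(b), identity \eqref{eq:pyth} holds at
every single Gamma law as soon as $\ell\geqslant2$, so $\hI$ is not improvable.
The common rate also matters. By Proposition~\ref{prop:rates}, $\widehat G$
cannot be uniformly improved at equal bias over two-component mixtures with
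arbitrary rates.
\end{remark}

\subsection{Exact order of the largest reduction}

We finally show that the power of $n$ in Theorem~\ref{thm:bound} is the correct
one at a single Gamma law.

\begin{theorem}\label{thm:order}
Let $g$ be of order-statistic type with degree $d$, let
$2\leqslant\ell\leqslant d$, and let $\bt\in\Theta_\ell$ represent the law
$\operatorname{Gamma}(\alpha,\lambda)$. There are positive constants $K_1$ and
$K_2$, depending on $g$, $\ell$ and $\alpha$, such that for all large $n$,
\[
K_1n^{-\ell}\leqslant\mathcal G_{n,\ell}(\bt)\leqslant K_2n^{-\ell}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:bound}. The competitor used for the lower
bound will be scale-invariant, so we may take $\lambda=1$. Write $\E$ for
$\E_{\bt}$ and put $p=2\ell$. For a symmetric kernel $f$, let $f_q$ be its
conditional expectation given the first $q$ arguments.

\emph{Step 1: a null kernel of fixed order.} In this step the sample size is
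$p$. We construct a symmetric, $\ell$-null kernel $\psi$ such that
\begin{equation}\label{eq:nonzero}
\E[g_\ell(X_1,\ldots,X_\ell)\,\psi(X_1,\ldots,X_p)]\neq0.
\end{equation}
By \eqref{eq:gmax}, $g_\ell(x)$ equals $\Phi(\max x_{[\ell]})$ plus functions
of fewer than $\ell$ variables, where
\[
\Phi(x)=\sum_{j\geqslant\ell}\gamma_j\binom{m-\ell}{j-\ell}
\E\max\{x,X_1,\ldots,X_{j-\ell}\}.
\]
If $F$ is the distribution function of $X_1$, then
$\Phi'=\sum_{j\geqslant\ell}\gamma_j\binom{m-\ell}{j-\ell}F^{j-\ell}$.

Put $\Psi(x)=\E[S\Phi(Sx)]$. Its derivative $\Psi'(x)=\E[S^2\Phi'(Sx)]$ is
continuous. Let $j_0$ be the least $j\geqslant\ell$ with $\gamma_j\neq0$. We
have $F(x)\leqslant x^\alpha/\Gamma(\alpha+1)$, with asymptotic equality as
$x\downarrow0$. By dominated convergence, $x^{-\alpha(j_0-\ell)}\Psi'(x)$ has a
nonzero limit at zero. So we can choose $z<1/p$ with $\Psi'(z)\neq0$.

Let $v^*$ have its first $\ell$ coordinates equal to $z$, and its other
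coordinates distinct and larger than $z$. It satisfies (G). Apply
Proposition~\ref{prop:delta}, in a small neighborhood of $v^*$, with
\[
H(t)=\max t_{[\ell]},\qquad
\kappa(v)=\frac1{\Psi'(z)}\int_0^1\Psi'\big(v_\ell+xH(t)\big)\dd x.
\]
These choices give $\Psi(\max v_{[\ell]})=\Psi(v_\ell)+\Psi'(z)\kappa H$.
Define $\psi=S\,\overline\delta(V)$. It is symmetric, homogeneous of degree
one, and $\ell$-null.

By Lemma~\ref{lem:null}(c), $\psi$ is orthogonal to functions of fewer than
$\ell$ observations. The left side of \eqref{eq:nonzero} therefore equals
\[
\E[\Psi(\max V_{[\ell]})\,\overline\delta(V)]
=\binom p\ell^{-1}\sum_{|B|=\ell}\E[\Psi(\max V_B)\,\delta(V)].
\]
If $B\neq[\ell]$, then $\max V_B$ is one fixed coordinate on the support of
$\delta$, and the term vanishes by Lemma~\ref{lem:null}(c). For the same
reason, $\E[\Psi(V_\ell)\delta(V)]=0$. The remaining term is
$\Psi'(z)\E[(\kappa H\delta)(V)]$, which is nonzero by \eqref{eq:neg}. This
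proves \eqref{eq:nonzero}.

\emph{Step 2: the competitor.} For $n\geqslant\max\{m,p\}$, let
$D_n=U_n(\psi)/\overline X$. It is bounded. For $|A|=p$, write
$S_A=\sum_{i\in A}X_i$. Under $\E_{\ba,\lambda}$, the vector $X_A/S_A$ is
independent of $S_A/S$, and
$\psi(X_A)/S=(S_A/S)\,\overline\delta(X_A/S_A)$. Hence $D_n$ is $\ell$-null.

Under the Gamma law, $(\hI,D_n)$ is independent of $\overline X$. Minimizing
the variance of $\hI+xD_n$ over $x\in\R$ gives
\begin{equation}\label{eq:gain}
\mathcal G_{n,\ell}(\bt)\geqslant\frac{(\E[\hI D_n])^2}{\E[D_n^2]}
=\frac{(\E[U_n(g)U_n(\psi)])^2}
{m^2C_g^2\,\E[\overline X^2]\,\E[U_n(\psi)^2]}.
\end{equation}
For a symmetric square-integrable kernel $f$ of order $b$, counting overlaps as
in \citet{Hoeffding} gives
\[
\E[U_n(f)U_n(\psi)]=\sum_{q=0}^{\min\{b,p\}}
\frac{\binom pq\binom{n-p}{b-q}}{\binom nb}\,\E[f_q\psi].
\]
The $q$th weight is asymptotic to a positive multiple of $n^{-q}$, and the
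terms with $q<\ell$ vanish by Lemma~\ref{lem:null}(c). Taking $f=\psi$ shows
that $\E[U_n(\psi)^2]=O(n^{-\ell})$. Taking $f=g$ and using
\eqref{eq:nonzero} shows that $n^\ell\E[U_n(g)U_n(\psi)]$ has a nonzero limit.
Since $\E[\overline X^2]\to\alpha^2$, the lower bound follows from
\eqref{eq:gain}.
\end{proof}

\section{Concluding remarks}
\label{sec:end}

Among estimators with the bias computed by \citet{VQ}, the room for improvement
depends on how many components the model allows beyond those present in the
population. Each additional component divides our bound on the reduction by a
factor of order $n$, and $m$ additional components remove it entirely. For
order-statistic indices of degree $d$, with $\ell\geqslant2$ and
$n\geqslant\max\{m,2\ell\}$, a uniform improvement exists exactly when
$\ell\leqslant d$.

The two constructions serve different purposes. The estimator of
Theorem~\ref{thm:dom} is better everywhere, but its gain is not quantified and
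may be very small. The estimator of Theorem~\ref{thm:order} achieves the
optimal order at a chosen Gamma law, and we do not claim that it is better
elsewhere. Our lower bounds do not apply to estimators with a different bias.

Three questions remain open. The first concerns the sample sizes
$\ell+2\leqslant n<2\ell$ when $3\leqslant\ell\leqslant d$, a range that does
not arise for the Gini coefficient. The second is whether the order
$n^{-(\ell-k+1)}$ is attained at mixtures with $k\geqslant2$ distinct
components. The third is to decide which smooth generators, such as the
Shannon entropy generator, give improvable estimators when
$2\leqslant\ell\leqslant m$. By Remark~\ref{rem:limits}, not all of them do.

\end{document}
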